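# A Tight Contraction Rate of Reverse Experience Replay on Every Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse Experience Replay (RER) passes backwards through a window of $L$ consecutive transitions with learning rate $\eta$. It is known to contract the initial error when $\eta L$ is small, and it has been suggested that a larger $\eta$ and $L$ make it faster. We determine when this is true. For every stationary Markov chain, every $\eta\in(0,1]$ and every $L$, we identify the worst-case contraction rate over feature maps up to universal constants, and within a factor of two for long windows. The rate is governed by the spectral gap of the chain observed at geometric times of mean $1/\eta$. For long windows, a larger learning rate never hurts on a reversible chain. On every chain, a learning rate of order $1/\tau$ is optimal up to a constant, where $\tau$ is Chatterjee's relaxation time. On nonreversible chains, exceeding it can slow RER by a factor of order $\tau$. We also obtain a convergence bound for $Q$-learning with no restriction on $\eta L$.

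## 1 Introduction

Reinforcement learning algorithms are trained on strongly dependent data. Experience replay stores the observed transitions and lets the algorithm choose the order in which to use them (Lin, 1992).

Reverse Experience Replay (RER) uses consecutive transitions from last to first (Rotinov, 2019; Jain et al., 2021). With linear features, this order turns the accumulated noise into a martingale. Agarwal et al. (2022) used that fact to prove convergence of $Q$-learning with RER. The rest of the error is the initial error multiplied by a product $\Gamma_L$ of $L$ dependent random matrices. They control this product when $\eta L$ is below a constant.

Jiang, Li and Xue (2024) proposed to remove the restriction, and argued that RER benefits from a larger learning rate and a longer window. However, their bound on $\Gamma_L$ gives no contraction once $L\ge3$ (Section 3.1). We therefore ask: *given the Markov chain that generates the data, what is the best contraction rate that can be guaranteed, as a function of $\eta$ and $L$?*

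In this paper, we answer the question for every chain. We define a quantity $\lambda(\eta)$ that depends only on the chain and the learning rate. If the feature covariance has smallest eigenvalue $1/\kappa$, the worst-case rate per replayed transition is
$$\Theta\left(\frac{\lambda(\eta)+\min\{\eta,1/L\}}{\kappa}\right)$$
with universal constants (Theorems 1 and 2). The main idea is to compare a step of size $\eta$ with a full step taken with probability $\eta$. This moves the learning rate out of the matrices and into the chain. Theorem 3 then describes which learning rates help and which hurt, and Theorem 4 applies the result to $Q$-learning.

## 2 Preliminaries

**Markov Decision Process.** The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a reward function $r$ with values in $[-1,1]$, and a discount factor $\gamma\in(0,1)$. A fixed behavior policy induces a Markov chain $X_l=(s_l,a_l)$ on $\mathcal X=\mathcal S\times\mathcal A$, with kernel $P$ and a stationary distribution $\mu$. We assume neither reversibility nor aperiodicity. The space of real mean-zero functions in $L^2(\mu)$ is denoted by $L_0^2$ and is assumed to be nonzero. We write $|x|$ for the Euclidean norm of a vector.

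**Relaxation Time.** Following Chatterjee (2023), define $\tau\in(0,\infty]$ by
$$1/\tau=\inf\{\|(I-P)h\|: h\in L_0^2,\ \|h\|=1\}.$$
For reversible chains, $1/\tau$ is the usual spectral gap. For finite chains, $\tau$ is at most a constant times the mixing time (Chatterjee, 2023, Theorem 1.4), and it can be much smaller. Xu (2026) treats general state spaces.

**Products of Dependent Random Matrices.** Srikant and Ying (2019) and Durmus et al. (2021) prove exponential stability of general Markovian products, for step sizes below a threshold that depends on the chain. Guo (1994) proves stability of least-mean-squares products under a conditional excitation condition. For deterministic, persistently exciting signals, it is known that a high gain can slow adaptation (Sondhi and Mitra, 1976). Chitour, Mason and Prandi (2020) find the worst rate over all such signals in a fixed dimension.

These results do not determine the rate of a given chain at a large step size. The closest result of that kind is scalar. Hermon (2023) characterizes a relaxation time of nonreversible chains, based on geometric averaging, through hitting times of large sets. Hitting times correspond to the case of our problem in which $d=1$, $\eta=1$ and the feature is an indicator.

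### 2.1 Problem Setups for Reverse Experience Replay

**Assumption 1.** The feature map $\phi:\mathcal X\to\mathbb R^d$ satisfies $|\phi|\le1$. The smallest eigenvalue of $\Sigma=\mathbb E_\mu[\phi\phi^\top]$ is $1/\kappa>0$.

Taking traces shows that $\kappa\ge d$. Throughout, $\eta\in(0,1]$ and $q=1-\eta$, with the convention $0^0=1$.

**Definition 1.** A *window* is a stretch $X_1,\dots,X_L$ of the stationary chain. With $\phi_l=\phi(X_l)$, let
$$A_l=I-\eta\phi_l\phi_l^\top,\qquad \Gamma_L=A_1A_2\cdots A_L .$$
Let $G_{N,L}$ be a product of $N$ independent copies of $\Gamma_L$.

Replaying $N$ independent windows multiplies the initial error by $G_{N,L}$ (Lemma 5).

**Definition 2.** The *worst-case contraction coefficients* of the chain are
$$\Lambda_L(\eta)=\inf_\phi\ \kappa\liminf_{N\to\infty}\frac{-\log\mathbb E\|G_{N,L}\|_F^2}{NL},\qquad 
\Lambda_\infty(\eta)=\inf_\phi\ \kappa\liminf_{L\to\infty}\frac{-\log\mathbb E\|\Gamma_L\|_F^2}{L}.$$
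The infima range over all dimensions and all feature maps satisfying Assumption 1, with $\kappa=\kappa(\phi)$.

## 3 Methodology

### 3.1 Motivation

For $\eta L\le1/3$, the bound of Agarwal et al. (2022), as restated by Jiang et al. (2024), is
$$\mathbb E[\Gamma_L^\top\Gamma_L]\preceq(1-\eta L/\kappa)I.\tag{1}$$
For general $\eta$ and $L$, Jiang et al. (2024, Theorem 1) replace $\eta L$ by $(\eta(4-2L)-q^{L-1}-\eta^2+1)L$. By Bernoulli's inequality this coefficient is at most $\eta L(3-L-\eta)$, which is negative for $L\ge3$.

The difficulty with large $\eta L$ is that the error vector adapts to the data. Within about $1/\eta$ steps, it can turn until it is nearly orthogonal to the recent features. It then shrinks only to the extent that new features differ from recent ones. This suggests measuring how far the chain moves in $1/\eta$ steps.

**Definition 3.** Let $R_\eta=\sum_{m\ge1}\eta q^{m-1}P^m$ be the kernel of the chain observed at geometric times, and let
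$$g(\eta)=1-\sup\{\langle f,R_\eta f\rangle: f\in L_0^2,\ \|f\|\le1\}\in[0,1].$$
The *replay gap* and its finite-window version are
$$\lambda(\eta)=\eta\,g(\eta),\qquad \lambda_L(\eta)=\max\big\{\lambda(\eta),\ \min\{\eta,1/L\}\big\}.$$

**Theorem 1.** *Under Assumption 1, the following hold for every chain, every $\eta\in(0,1]$ and all $N,L\ge1$.*

*(a)* $\displaystyle \mathbb E\|G_{N,L}\|_F^2\le d\exp\Big(-\frac{\lambda_L(\eta)NL}{28\kappa}\Big).$

*(b)* $\displaystyle \mathbb E\|\Gamma_L\|_F^2\le 2d\exp\Big(-\frac{\lambda(\eta)L}{2\kappa}\Big)$ *and* $\displaystyle\limsup_{L\to\infty}\big(\mathbb E\|\Gamma_L\|_F^2\big)^{1/L}\le1-\frac{\lambda(\eta)}{\kappa}.$

*Proof Sketch.* Lemma 2 replaces the small steps by full steps along the chain $R_\eta$, and Lemma 3 bounds the quadratic form of one such step. A generating function then gives (b). For (a), Lemma 1 supplies the term $\min\{\eta,1/L\}$ and Lemma 4 supplies the term $\lambda(\eta)$. The full proof is in Appendix B.1. ∎

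**Theorem 2.** *Fix any chain, any $\eta\in(0,1]$ and any $\delta>0$. For every sufficiently large $\kappa$, there is a feature map with $d\le2$ satisfying Assumption 1 such that, for all $N,L\ge1$,*
$$\mathbb E\log\|G_{N,L}\|_{\rm op}^2\ \ge\ -\frac{NL}{\kappa}\Big(2\lambda(\eta)+2\min\{\eta,1/L\}+\delta\Big).$$

*Proof Sketch.* Take $\phi=(\cos\epsilon f,\sin\epsilon f)$, where $f$ nearly attains the supremum in Definition 3. The direction of the error follows an exponential moving average of $f$. Its length decreases according to the squared residuals of that average. The full proof is in Appendix B.2. ∎

By Jensen's inequality, the two theorems answer our question for every chain:
$$\tfrac1{28}\lambda_L(\eta)\le\Lambda_L(\eta)\le4\lambda_L(\eta),\qquad\quad \lambda(\eta)\le\Lambda_\infty(\eta)\le2\lambda(\eta).\tag{2}$$
Like (1), these statements concern all features satisfying Assumption 1. The features in Theorem 2 need not have zero inherent Bellman error. Example 1 below gives a slow instance that does.

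**Justification of the Constants.** Neither constant in the second half of (2) can be improved. Take independent uniform samples from $n$ points, so that $\lambda(\eta)=\eta$.

- One-hot features and $\eta=1$ give $\kappa=n$ and $\mathbb E\|\Gamma_L\|_F^2=n(1-1/n)^L$. Hence $\Lambda_\infty/\lambda\to1$ as $n\to\infty$.
- Independence gives $\mathbb E\|\Gamma_L\|_F^2\le d(1-\eta(2-\eta)/\kappa)^L$ for all features. Hence $\Lambda_\infty/\lambda\to2$ as $\eta\to0$.

### 3.2 Removing the Requirement $\eta L\le1/3$ through Thinning

We first give the exact form of (1). It uses only the marginal law of the features.

**Lemma 1.** *For all $\eta\in(0,1]$ and $L\ge1$,*
$$\mathbb E[\Gamma_L^\top\Gamma_L]\preceq I-(1-q^{2L})\Sigma .$$
*Equality holds if $|\phi|=1$ and the chain never moves.*

This bound saturates at $L\approx1/\eta$, so any further gain must come from the motion of the chain.

To capture that gain, let $\mathcal H$ be the Hilbert space of square-integrable functions from $\mathcal X$ to the symmetric $d\times d$ matrices, with $\langle u,v\rangle=\mathbb E_\mu\operatorname{tr}(uv)$. Let $\mathcal H_+$ be the cone of positive semi-definite functions. Any two elements of $\mathcal H_+$ have a nonnegative inner product. We identify matrices with constant functions, write $\Pi v=\mathbb E_\mu v$, and let $P$ act entrywise. With $E(x)=I-\phi(x)\phi(x)^\top$, define
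$$Cv=E^{1/2}vE^{1/2},\qquad B=C^2,\qquad \Phi=P(qI+\eta B).$$
The operators $B$ and $C$ are self-adjoint, and $0\preceq B\preceq I$. All three operators are contractions that preserve $\mathcal H_+$.

**Lemma 2 (Thinning).** *For every matrix $Z\succeq0$, we have $\mathbb E[\Gamma_LZ\Gamma_L^\top]\preceq\Pi\Phi^LZ$.*

**Lemma 3 (One full step).** *For every $0<\eta'\le\eta$ and $y\in\mathcal H$,*
$$\langle Cy,R_{\eta'}Cy\rangle\le\big(1-g(\eta)/\kappa\big)\|y\|^2 .$$

The proof compares $R_\eta$ with a kernel that either holds or resamples, as León and Perron (2004) do for reversible chains.

Lemma 3 bounds a quadratic form, and for a nonreversible chain this does not bound the operator norm. We get around this by closing a finite orbit of $\Phi$ into a cycle and estimating the error at the point of closure.

**Lemma 4 (Closing an orbit).** *Let $v_0\in\mathcal H_+$, $v_k=\Phi^kv_0$ and $n\ge1$. Put $U=\sum_{k\ge0}\eta q^k(P^*)^kBv_{k\bmod n}$. Then*
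$$\frac{\lambda(\eta)\,n}{\kappa}\|v_n\|^2\le\langle U,v_0-v_n\rangle+\|v_0\|^2-\|v_n\|^2 .$$

The four lemmas are proved in Appendix A.

### 3.3 When a Larger Learning Rate Helps

Write $D=I-P$ and
$$\sigma(\eta)=\inf\Big\{\langle h,Dh\rangle+\frac{q}{\eta}\|Dh\|^2: h\in L_0^2,\ \|h\|=1\Big\}.$$
The function $\sigma$ is nonincreasing, and $\sigma(1)$ is the spectral gap of $(P+P^*)/2$.

**Theorem 3.** *Let $\eta_\star=\min\{1,1/\tau\}$.*

*(a) For every chain, $\frac13\min\{\eta,\sigma(\eta)\}\le\lambda(\eta)\le\min\{\eta,\sigma(\eta)\}$.*

*(b) For every chain,*
$$\frac16\min\Big\{\eta,\frac1{\eta\tau^2}\Big\}\le\lambda(\eta)\le\min\Big\{\eta,\frac2\tau\Big\}.$$
*In particular, if $\tau<\infty$, then $\lambda(\eta_\star)\ge\frac1{12}\sup_\eta\lambda(\eta)$.*

*(c) If $P$ is reversible, then $\lambda(\eta)=\eta\eta_\star/(\eta+\eta_\star-\eta\eta_\star)$, which is nondecreasing in $\eta$. If $\mathcal X$ is also finite, then for each fixed feature map, $\lim_L(\mathbb E\|\Gamma_L\|_F^2)^{1/L}$ is nonincreasing in $\eta$.*

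The proof is in Appendix B.3. Thus, for long windows, raising $\eta$ helps proportionally up to $\eta_\star$ and gains at most a constant factor afterwards.

The effect of the window length can be read from (2). The exponent per window is of order $L\lambda_L(\eta)/\kappa$. It grows linearly until $L=1/\eta$, stays flat until $L=1/\lambda(\eta)$, and then grows linearly again.

The loss permitted by Theorem 3(b) does occur.

**Example 1 (A larger learning rate is slower).** Consider the deterministic cycle $j\mapsto j+1$ on $\mathbb Z_n$, $n\ge13$, with one action. Let $\omega=2\pi/n$ and $\phi(j)=(\cos\omega j,\sin\omega j)$, and let the reward be linear in $\phi$. Then $d=\kappa=2$. Since $\phi(j+1)=\mathrm{Rot}_\omega\phi(j)$, the inherent Bellman error is zero.

Here $P$ is unitary, so $\|Dh\|^2=2\langle h,Dh\rangle$. This gives $\tau\asymp n$ and $\sigma(\eta)=(1-\cos\omega)(2-\eta)/\eta$. Hence $\lambda(\eta)\asymp\min\{\eta,1/(\eta n^2)\}$.

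These features attain the slow rate. Up to orthogonal factors, $\Gamma_L$ is the $L$-th power of $\mathrm{diag}(q,1)\mathrm{Rot}_\omega$, whose eigenvalues $s$ solve
$$(1-s)(s-q)=(1+q)(1-\cos\omega)s .$$
If $\eta\ge2\omega$, comparing the two sides at $s=1-2\omega^2/\eta$ and at $s=1$ gives a root between them. Therefore $\|\Gamma_L\|_{\rm op}\ge(1-2\omega^2/\eta)^L$. Reaching $\|\Gamma_L\|_{\rm op}\le1/2$ takes $O(n)$ transitions at $\eta=1/n$, but $\Omega(n^2)$ at $\eta=1/2$.

**Example 2 (Fast mixing does not prevent it).** The chain of Diaconis, Holmes and Neal (2000) on $\mathbb Z_{2n}$ moves from $x$ to $x+1$ with probability $1-1/n$, and to $-x$ otherwise. They show that it mixes in $O(n)$ steps. For $n\ge3$ and $-n<x\le n$, let $\phi(x)$ be the planar unit vector at angle $\pi|x|/n$. Then $\kappa=2$, and consecutive angles differ by at most $\pi/n$. At $\eta=1$, every path has $\|\Gamma_L\|_{\rm op}\ge\cos^{L-1}(\pi/n)$. So contraction can take the square of the mixing time.

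## 4 Sample Complexity of $Q$-Learning with Reverse Experience Replay

**Assumption 2 (Zero inherent Bellman error).** For each $\theta\in\mathbb R^d$ there is $\mathcal T\theta\in\mathbb R^d$ such that, for all $(s,a)$,
$$\langle\phi(s,a),\mathcal T\theta\rangle=r(s,a)+\gamma\,\mathbb E\big[\max_{a'}\langle\phi(s',a'),\theta\rangle\mid s,a\big].$$

This holds for linear MDPs. Let $\|w\|_\phi=\sup_x|\langle\phi(x),w\rangle|$, so that $\|w\|_\phi\le|w|\le\sqrt\kappa\|w\|_\phi$. The map $\mathcal T$ is a $\gamma$-contraction in this norm. Its fixed point $w^*$ satisfies $Q^*=\langle\phi,w^*\rangle$ and $\|w^*\|_\phi\le1/(1-\gamma)$.

**Algorithm 1** ($Q$-learning with RER, after Agarwal et al., 2022). Set $\theta_0=0$. For $k=0,\dots,K-1$:

1. Set $w\leftarrow\theta_k$ and take $N$ new windows of $L$ transitions.
2. In each window, from the last transition $(s,a,r,s')$ to the first, update
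$$w\leftarrow w+\eta\big(r+\gamma\max_{a'}\langle\phi(s',a'),\theta_k\rangle-\langle\phi(s,a),w\rangle\big)\phi(s,a).$$
3. Set $\theta_{k+1}\leftarrow w$.

Return $Q_K=\langle\phi,\theta_K\rangle$.

We allow two sampling schemes. Either all windows are independent, or $N=1$ and the windows are consecutive pieces of one stationary trajectory, with no samples discarded.

**Lemma 5 (Bias and variance; Agarwal et al., 2022).** *Number the transitions of round $k$ from the last one processed to the first. Let $\varepsilon_i$ be the $i$-th regression target minus $\langle\phi_i,\mathcal T\theta_k\rangle$. Then*
$$\theta_{k+1}-\mathcal T\theta_k=A_1\cdots A_{NL}(\theta_k-\mathcal T\theta_k)+\xi_k,\qquad \xi_k=\eta\sum_{i=1}^{NL}\varepsilon_iA_1\cdots A_{i-1}\phi_i .$$
*Given the earlier rounds, $\langle x,\xi_k\rangle$ is sub-Gaussian with variance proxy $\eta\|\theta_k\|_\phi^2$ for every unit vector $x$.*

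**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Put*
$$b=\sqrt{\frac{2Kd\kappa}{\delta}}\exp\Big(-\frac{\lambda_L(\eta)NL}{56\kappa}\Big),\qquad \nu=4\sqrt{\eta\big(d+\log(2K/\delta)\big)},$$
*or $\nu=0$ if the transitions of the MDP are deterministic. If $b+\nu\le(1-\gamma)/2$, then with probability at least $1-\delta$,*
$$\|Q_K-Q^*\|_\infty\le\frac{\gamma^K}{1-\gamma}+\frac{2(b+\nu)}{(1-\gamma)^2}.$$

*Proof Sketch.* Theorem 1 bounds the first term in Lemma 5, and a net argument bounds the second. The Bellman contraction accumulates these errors. The full proof is in Appendix C. ∎

For accuracy $\epsilon\le1$, take $\eta$ to be the smaller of $\eta_\star$ and $\tilde\Theta(\epsilon^2(1-\gamma)^4/d)$. Theorem 3(b) gives $\lambda(\eta)\ge\eta/6$, so a single trajectory of length
$$\tilde O\left(\frac{\kappa}{1-\gamma}\Big(\tau+\frac{d}{\epsilon^2(1-\gamma)^4}\Big)\right)$$
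suffices. Agarwal et al. (2022, Theorem 1) have the mixing time in place of $\tau$. They also bound $\eta L$ and discard samples between windows. On a lazy directed $n$-cycle, $\tau\asymp n$ while the mixing time is of order $n^2$.

The variance argument is theirs, and their chaining bound can replace $d$ by a smaller entropy term. What is new in Theorem 4 is the bias term.

## 5 Conclusion

We determined, up to universal constants, how fast RER contracts the initial error in the worst case over features, for every chain, every window length and every learning rate in $(0,1]$. For long windows, larger learning rates are safe on reversible chains, never gain more than a constant factor beyond $1/\tau$, and can lose a factor of order $\tau$. Since $\Gamma_L^\top$ is the product for a forward pass, the same rates hold for least-mean-squares and relaxed Kaczmarz iterations driven by a Markov chain.

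## A Proofs of the Lemmas in Section 3.2

### A.1 Proof of Lemma 1

For $|\phi|\le1$, expanding the square gives
$$|(I-\eta\phi\phi^\top)x|^2\le|x|^2-\eta(2-\eta)\langle\phi,x\rangle^2.\tag{3}$$
Fix $x_0\in\mathbb R^d$. Let $\varphi_i=\phi_{L+1-i}$, $u_i=\langle\varphi_i,x_{i-1}\rangle$ and $x_i=x_{i-1}-\eta u_i\varphi_i$. Then $x_L=\Gamma_Lx_0$, and
$$\langle\varphi_i,x_0\rangle=u_i+\eta\sum_{j<i}\langle\varphi_i,\varphi_j\rangle u_j .$$
Put $s=(x_0^\top\Sigma x_0)^{1/2}$, $a_i=(\mathbb Eu_i^2)^{1/2}$ and $S_i=a_1+\dots+a_i$. Minkowski's inequality gives $s\le a_i+\eta S_{i-1}$, that is, $S_i\ge s+qS_{i-1}$. Hence $S_i\ge s\sum_{j=1}^{i}q^{j-1}$.

The weights $q^{i-1}$ are nonnegative and nonincreasing, so summation by parts gives
$$\sum_{i=1}^Lq^{i-1}a_i\ge s\sum_{i=1}^Lq^{2(i-1)}.$$
By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^La_i^2\ge s^2\sum_{i=1}^Lq^{2(i-1)}=\frac{s^2(1-q^{2L})}{\eta(2-\eta)} .$$
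Summing (3) along the window yields $\mathbb E|x_L|^2\le|x_0|^2-(1-q^{2L})s^2$, as claimed. If all $\phi_l$ equal one unit vector $\phi$, then $\Gamma_L^\top\Gamma_L=I-(1-q^{2L})\phi\phi^\top$. ∎

### A.2 Proof of Lemma 2

Let $A=I-\eta\phi\phi^\top=qI+\eta E$, and define $W_\eta v=AvA$. For $v\in\mathcal H_+$,
$$qv+\eta EvE-AvA=\eta q\,(I-E)v(I-E)\succeq0 .$$
So $PW_\eta v\preceq\Phi v$ pointwise. Both maps preserve the pointwise order, and induction gives $(PW_\eta)^LZ\preceq\Phi^LZ$. By the Markov property,
$$\Pi(PW_\eta)^LZ=\mathbb E[\Gamma_LZ\Gamma_L^\top].\tag{4}$$
The claim follows. ∎

### A.3 Proof of Lemma 3

We first show that $g$ is nonincreasing. The map $h\mapsto f=(I-qP)h$ is a bijection of $L_0^2$. With $D=I-P$, we have
$$f=\eta h+qDh=Dh+\eta Ph,\qquad R_\eta f=\eta Ph,\qquad (I-R_\eta)f=Dh .$$
Put $u_\eta(h)=\langle h,Dh\rangle+(q/\eta)\|Dh\|^2$. Then
$$\langle f,(I-R_\eta)f\rangle=\eta\,u_\eta(h),\qquad\langle f,R_\eta f\rangle=\eta\big(\langle Dh,Ph\rangle+\eta\|Ph\|^2\big).\tag{5}$$
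For $c\in[0,1]$, it follows that $g(\eta)\ge c$ if and only if
$$c\big(\langle Dh,Ph\rangle+\eta\|Ph\|^2\big)\le(1-c)\,u_\eta(h)\quad\text{for all }h\in L_0^2 .$$
The left side is nondecreasing in $\eta$ and the right side is nonincreasing. So $g$ is nonincreasing, and it suffices to prove the lemma for $\eta'=\eta$.

For a constant $Z\in\mathcal H$,
$$\|CZ\|^2=\mathbb E_\mu\operatorname{tr}(ZEZE)\le\mathbb E_\mu\operatorname{tr}(ZEZ)\le(1-1/\kappa)\|Z\|^2.\tag{6}$$
Thus $\|\Pi C\|^2=\|C\Pi\|^2\le1-1/\kappa$. Apply Definition 3 to each entry of $Cy-\Pi Cy$. With $g=g(\eta)$, this gives
$$\langle Cy,R_\eta Cy\rangle\le(1-g)\|Cy\|^2+g\|\Pi Cy\|^2\le(1-g/\kappa)\|y\|^2.\qquad∎$$

### A.4 Proof of Lemma 4

We use Lieb's concavity theorem (Lieb, 1973): for a fixed matrix $J$, the function $(M,M')\mapsto\operatorname{tr}(M^{1/2}JM'^{1/2}J^\top)$ is jointly concave on positive semi-definite matrices. It is also homogeneous of degree one, and therefore superadditive. So for finitely many matrices $y_k,y_k'\succeq0$,
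$$\sum_k\operatorname{tr}(y_kJy_k'J^\top)\le\operatorname{tr}\Big(\big(\textstyle\sum_ky_k^2\big)^{1/2}J\big(\sum_ky_k'^2\big)^{1/2}J^\top\Big).\tag{7}$$

Define $n$-periodic sequences, indexed by $k\in\mathbb Z$, by
$$y_k=Cv_{k\bmod n},\qquad \tilde v_k=\sum_{m\ge1}\eta q^{m-1}P^mCy_{k-m}.$$
Below, $\sum_{k<n}$ runs over $0\le k<n$. Let $Y=(\sum_{k<n}y_k^2)^{1/2}$ pointwise, so that $\|Y\|^2=\sum_{k<n}\|y_k\|^2$.

For $y,y'\in\mathcal H$, we have
$$\langle Cy,P^mCy'\rangle=\mathbb E\operatorname{tr}\big(y(X_0)Jy'(X_m)J^\top\big),\qquad J=E(X_0)^{1/2}E(X_m)^{1/2}.$$
Apply (7) for each $m$, using periodicity, and then apply Lemma 3:
$$\sum_{k<n}\langle Cy_k,\tilde v_k\rangle\le\langle CY,R_\eta CY\rangle\le(1-g/\kappa)\sum_{k<n}\|y_k\|^2 .$$
Since $\langle Cy_k,v_k\rangle=\|y_k\|^2$ for $0\le k<n$, we obtain
$$\frac g\kappa\sum_{k<n}\|y_k\|^2\le\sum_{k<n}\langle Cy_k,v_k-\tilde v_k\rangle.\tag{8}$$

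For $0\le k<n$, both $v_k$ and $\tilde v_k$ satisfy the recursion $z_{k+1}=qPz_k+\eta PCy_k$. Hence $v_k-\tilde v_k=(qP)^ke$ for $0\le k\le n$, where $e=v_0-\tilde v_0$. Because $\tilde v_n=\tilde v_0$, we have $e-(qP)^ne=v_0-v_n$, and so
$$e=\sum_{j\ge0}(qP)^{jn}(v_0-v_n).$$
Substituting this into (8) and multiplying by $\eta$ gives
$$\frac\lambda\kappa\sum_{k<n}\|y_k\|^2\le\langle U,v_0-v_n\rangle.\tag{9}$$

Finally, let $V=I-B$. Then $\Phi=P(I-\eta V)$ with $0\preceq V\preceq I$, so $\|v_{k+1}\|^2\le\|v_k\|^2-\eta\langle v_k,Vv_k\rangle$. Consequently
$$\eta\sum_{k<n}\|Vv_k\|^2\le\eta\sum_{k<n}\langle v_k,Vv_k\rangle\le\|v_0\|^2-\|v_n\|^2.\tag{10}$$
As $\|y_k\|^2=\|v_k\|^2-\langle v_k,Vv_k\rangle$, this shows that
$$\sum_{k<n}\|y_k\|^2\ge n\|v_n\|^2-(\|v_0\|^2-\|v_n\|^2)/\eta.$$
Insert this into (9) and use $\lambda\le\eta\kappa$. ∎

## B Proofs of Theorems 1–3

### B.1 Proof of Theorem 1

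**Part (a).** Suppose first that $\lambda_L=\min\{\eta,1/L\}$. Lemma 1 and independence give
$$\mathbb E\|G_{N,L}\|_F^2\le d\big(1-(1-q^{2L})/\kappa\big)^N.$$
The claim follows from $1-q^{2L}\ge\frac12\min\{\eta L,1\}$.

Otherwise $\lambda_L=\lambda>\min\{\eta,1/L\}$. Since $\lambda\le\eta$, this forces $\eta L>1$. Put $t=\lambda L/\kappa$ and $\vartheta=e^{-t/28}$. We claim that
$$\langle Z,\Phi^LZ\rangle\le\vartheta\|Z\|^2\quad\text{for every matrix }Z\succeq0.\tag{11}$$

*Case $t\ge7$.* In Lemma 4 we have $U\in\mathcal H_+$ and $\|U\|\le\|v_0\|$, so the right side there is at most $2\|v_0\|^2$. Choose $n=\lceil2e\kappa/\lambda\rceil\le7\kappa/\lambda$. Then $\|\Phi^nv\|\le e^{-1/2}\|v\|$ for all $v\in\mathcal H_+$. Iterating this $\lfloor L/n\rfloor\ge t/14$ times proves (11).

*Case $t<7$.* Normalize $\|Z\|=1$, and use Lemma 4 with $v_0=Z$ and $n=L$. Let $\ell=1-\langle Z,v_L\rangle\in[0,1]$. Since $1-\ell\le\|v_L\|\le1$,
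$$1-\|v_L\|^2\le2\ell,\qquad\|Z-v_L\|^2\le2\ell .$$
Put $b_k=\|Vv_k\|$. Since $PZ=Z$, we have $\|v_{k+1}-Z\|\le\|v_k-Z\|+\eta b_k$. Therefore $\|Bv_k-Z\|\le b_k+\eta\sum_{j<k}b_j$. Using $P^*Z=Z$ and $\eta\sum_{k>j}q^k\le q^j$, we get
$$\|U-Z\|\le\frac{\eta}{1-q^L}\sum_{k<L}q^k\|Bv_k-Z\|\le\frac{2\eta}{1-q^L}\sum_{k<L}q^kb_k\le2\sqrt{\frac{2\ell}{1-q^L}}\le3\sqrt{2\ell}.$$
The third step uses the Cauchy–Schwarz inequality and (10). The last uses $q^L\le e^{-1}$. Hence
$$\langle U,Z-v_L\rangle=\ell+\langle U-Z,Z-v_L\rangle\le7\ell.$$
Lemma 4 now gives $t(1-2\ell)\le9\ell$. So $\ell\ge t/(9+2t)\ge t/23$, which proves (11).

It remains to pass to $N$ windows. The argument is a version of Berger's power inequality for the numerical radius (see Pearcy, 1966). Let
$$\mathcal M(Z)=\mathbb E[\Gamma_LZ\Gamma_L^\top],\qquad Z_k=\vartheta^{-k}\mathcal M^k(I),\qquad Y=\Big(\sum_{k<N}Z_k^2\Big)^{1/2}.$$
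By (7), Lemma 2 and (11),
$$\sum_{k<N}\langle Z_{(k+1)\bmod N},\mathcal M(Z_k)\rangle\le\langle Y,\mathcal M(Y)\rangle\le\vartheta\sum_{k<N}\|Z_k\|^2 .$$
The left side equals $\vartheta\big(\sum_{k=1}^{N-1}\|Z_k\|^2+\operatorname{tr}Z_N\big)$. So $\operatorname{tr}Z_N\le\|Z_0\|^2=d$. We conclude that $\mathbb E\|G_{N,L}\|_F^2=\operatorname{tr}\mathcal M^N(I)\le d\vartheta^N$.

**Part (b).** We may assume $\lambda>0$. Put
$$\beta=1-g(\eta)/\kappa,\qquad\rho=q+\eta\beta=1-\lambda/\kappa.$$
Fix $z\ge1$ with $z\rho<1$. Let $\eta'=1-qz\in(0,\eta]$ and $\zeta=\eta z/\eta'$. Then
$$\sum_{m\ge1}\eta q^{m-1}z^mP^m=\zeta R_{\eta'},\qquad\eta'(1-\zeta\beta)=1-z\rho>0 .$$
The functions $v_k=\Phi^kI$ satisfy $v_k=q^kI+\sum_{m=1}^k\eta q^{m-1}P^mBv_{k-m}$. Therefore each finite sum $v=\sum_{k=0}^nz^kv_k$ satisfies, pointwise,
$$v\preceq I/\eta'+\zeta R_{\eta'}Bv.\tag{12}$$
Pair (12) with $Bv\in\mathcal H_+$ and apply Lemma 3:
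$$\|Cv\|^2\le\|Cv\|\,\|CI\|/\eta'+\zeta\beta\|Cv\|^2.$$
Thus $\|Cv\|\le\|CI\|/(1-z\rho)$. Next pair (12) with $I$, and use $\|CI\|^2\le\beta d$, which follows from (6):
$$\langle I,v\rangle\le\frac d{\eta'}+\frac{\zeta\beta d}{1-z\rho}=\frac d{1-z\rho}.$$
Write $a_k=\mathbb E\|\Gamma_k\|_F^2$, with $a_0=d$. By Lemma 2, letting $n\to\infty$,
$$\sum_{k\ge0}z^ka_k\le\frac d{1-z\rho}.$$
This proves the bound on the limit superior.

Now take $z=(1-\lambda/2\kappa)^{-1}$, for which $1-z\rho=z-1$. The sequence $a_k$ is nonincreasing, so the last display gives $a_L(z^{L+1}-1)\le d$. Adding $a_L\le d$ yields $a_L\le2dz^{-L-1}\le2de^{-\lambda L/2\kappa}$. ∎

### B.2 Proof of Theorem 2

If $g(\eta)=1$, take $d=1$ and $\phi\equiv\kappa^{-1/2}$. Then $\log\|G_{N,L}\|_{\rm op}^2=2NL\log(1-\eta/\kappa)$, which suffices for large $\kappa$.

Otherwise, by density, there is a bounded $f\in L_0^2$ with $\|f\|=1$ and
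$$\lambda_f:=\eta(1-\langle f,R_\eta f\rangle)\le\lambda(\eta)+\delta/4.$$
Let $\phi=(\cos\epsilon f,\sin\epsilon f)$, where $t=\epsilon\sup|f|$ is below a small universal constant. All constants in $O(\cdot)$ below are universal.

The number $\mathbb E_\mu e^{2\mathrm i\epsilon f}$ has real part $1-2\epsilon^2+O(\epsilon^2t^2)$ and imaginary part $O(\epsilon^2t)$. Hence
$$1/\kappa=\tfrac12\big(1-|\mathbb E_\mu e^{2\mathrm i\epsilon f}|\big)=\epsilon^2(1+O(t^2)).\tag{13}$$
By continuity in $\epsilon$, every sufficiently large $\kappa$ occurs.

Let $f_1,\dots,f_n$, with $n=NL$, be the values of $f$ in the order of replay. Apply the corresponding factors to $x_0=(0,1)$, and write the result after $i$ steps as $x_i=|x_i|(-\sin\psi_i,\cos\psi_i)$, with $\psi_0=0$. Put $u_i=\epsilon f_i-\psi_{i-1}$ and $\alpha=\eta(2-\eta)$. Step $i$ multiplies the component along the feature by $q$, so
$$|x_i|^2=|x_{i-1}|^2(1-\alpha\sin^2u_i),\qquad\psi_i=\epsilon f_i-\arctan(q\tan u_i).$$
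The angle $\psi_i$ lies between $\psi_{i-1}$ and $\epsilon f_i$. By induction, $|\psi_i|\le t$ and $|u_i|\le2t$.

On $|u|\le2t$, the derivative of $\arctan(q\tan u)$ is $q/(1-\alpha\sin^2u)=q+O(\eta t^2)$. Therefore
$$\psi_i=q\psi_{i-1}+\eta\epsilon f_i-e_i,\qquad|e_i|=O(\eta t^2)|u_i| .$$
Define the linearized process by $p_0=0$, $p_i=qp_{i-1}+\eta f_i$ and $\bar u_i=f_i-p_{i-1}$. Then $u_i-\epsilon\bar u_i=\sum_{j<i}q^{i-1-j}e_j$. Young's convolution inequality gives $\|u-\epsilon\bar u\|_{\ell^2}=O(t^2)\|u\|_{\ell^2}$. Hence, on every path,
$$-\log|x_n|^2\le(1+O(t^2))\,\epsilon^2\alpha\sum_i\bar u_i^2.\tag{14}$$

Since $p_i^2-p_{i-1}^2=2\eta f_i\bar u_i-\alpha\bar u_i^2$, we have $\alpha\sum_i\bar u_i^2\le2\eta\sum_if_i\bar u_i$. The covariance $\mathbb E[f_if_{i-m}]$ equals $\langle f,P^mf\rangle$ within a window and vanishes across windows. Thus
$$\eta\sum_i\mathbb E[f_i\bar u_i]=N\eta\Big(L-\sum_{m\ge1}(L-m)_+\,\eta q^{m-1}\langle f,P^mf\rangle\Big)\le NL\lambda_f+N\eta\sum_{m\ge1}\min\{m,L\}\,\eta q^{m-1}.$$
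The last sum is at most $\min\{L,1/\eta\}$. Combining this with (13) and (14) gives
$$\mathbb E\log\|G_{N,L}\|_{\rm op}^2\ge-\Big(2+O\big(\sup|f|^2/\kappa\big)\Big)\frac{NL}{\kappa}\big(\lambda_f+\min\{\eta,1/L\}\big).$$
The theorem follows for large $\kappa$. ∎

### B.3 Proof of Theorem 3

**Part (a).** Use the notation of (5), with $\|h\|=1$, $u=u_\eta(h)$ and $\mathcal E=\langle h,Dh\rangle\in[0,u]$. Then $\|f\|^2=\eta^2+\eta q(u+\mathcal E)$, so
$$\lambda(\eta)=\min\Big\{\eta,\ \inf_h\frac{\eta u}{\eta+q(u+\mathcal E)}\Big\}.$$
The fraction lies between $\frac13\min\{\eta,u\}$ and $u$, and $\inf_hu=\sigma(\eta)$.

**Part (b).** Since $\|Ph\|\le1$, we have $\frac12\|Dh\|^2\le\mathcal E\le\|Dh\|$. Hence
$$\frac1{2\eta\tau^2}\le\sigma(\eta)\le\frac1\tau+\frac1{\eta\tau^2}.$$
The upper estimate is at most $2/\tau$ when $\eta\ge1/\tau$. Both bounds now follow from (a). They give $\lambda(\eta_\star)\ge\eta_\star/6$ and $\sup_\eta\lambda(\eta)\le2\eta_\star$.

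**Part (c).** The top of the spectrum of $P$ on $L_0^2$ is $1-1/\tau$. The operator $R_\eta$ is obtained by applying to $P$ the increasing function $s\mapsto\eta s/(1-qs)$, which vanishes at zero. Therefore
$$1-g(\eta)=\frac{\eta(1-\eta_\star)}{1-q(1-\eta_\star)},$$
which gives the formula.

Now let $\mathcal X$ be finite. The unit ball of $\mathcal H$ lies between $-cI$ and $cI$ for some $c$, and $PW_\eta$ preserves order. So $\|(PW_\eta)^L\|$ is comparable, uniformly in $L$, to $\langle I,(PW_\eta)^LI\rangle$. By (4) and Gelfand's formula, the limit in question is the spectral radius of $PW_\eta$. By reversibility, this equals $\|W_\eta^{1/2}PW_\eta^{1/2}\|$.

The operators $W_\eta$ share an orthonormal eigenbasis, with eigenvalues $(1-\eta|\phi(x)|^2)^j$ for $j\in\{0,1,2\}$. For $\eta\ge\eta'$, it follows that $W_\eta^{1/2}=FW_{\eta'}^{1/2}=W_{\eta'}^{1/2}F$ for a contraction $F$. So the norm is nonincreasing in $\eta$. ∎

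## C Sample Complexity Proof of Theorem 4

### C.1 Proof of Lemma 5

Transition $i$ maps $w-\mathcal T\theta_k$ to $A_i(w-\mathcal T\theta_k)+\eta\varepsilon_i\phi_i$. Composing these maps for $i=NL,\dots,1$ gives the decomposition.

In our numbering, each window appears in chronological order. Condition on the earlier rounds, the transitions numbered below $i$, and $X_i$. Under either sampling scheme, $\varepsilon_i$ then has mean zero and lies in an interval of length $2\|\theta_k\|_\phi$. The coefficient $c_i=\eta\langle A_{i-1}\cdots A_1x,\phi_i\rangle$ is determined by the same information. Summing (3) gives $\sum_ic_i^2\le\eta$ on every path.

By Hoeffding's lemma, the process $\exp\big(\sum_{j\le i}(sc_j\varepsilon_j-s^2c_j^2\|\theta_k\|_\phi^2/2)\big)$ is a supermartingale for every real $s$. Hence
$$\mathbb E\big[e^{s\langle x,\xi_k\rangle}\mid\text{earlier rounds}\big]\le e^{s^2\eta\|\theta_k\|_\phi^2/2}.\qquad∎$$

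### C.2 Overall Analysis

In each round, the product $A_1\cdots A_{NL}$ has the law of $G_{N,L}$. By Theorem 1(a), Markov's inequality and a union bound, all $K$ products have operator norm at most $b/\sqrt\kappa$ with probability at least $1-\delta/2$. On this event, each of them multiplies $\|\cdot\|_\phi$ by at most $b$. This step needs no independence between rounds.

The unit sphere has a $1/2$-net with at most $5^d$ points. By Lemma 5 and a union bound, with probability at least $1-\delta/2$,
$$|\xi_k|\le2\|\theta_k\|_\phi\sqrt{2\eta\big(d\log5+\log(2K/\delta)\big)}\le\nu\|\theta_k\|_\phi\quad\text{for all }k<K .$$
If the transitions are deterministic, then $\xi_k=0$, so $|\xi_k|\le\nu\|\theta_k\|_\phi$ holds with $\nu=0$.

Work on the intersection of the two events. Let $H=1/(1-\gamma)$ and $e_k=\|\theta_k-w^*\|_\phi$, so that $e_0\le H$. If $e_k\le H$, then $\|\theta_k\|_\phi\le2H$ and $\|\theta_k-\mathcal T\theta_k\|_\phi\le2H$. Therefore
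$$e_{k+1}\le\gamma e_k+2H(b+\nu)\le\gamma H+1=H .$$
By induction, this recursion holds for all $k<K$. Unrolling it gives $e_K\le\gamma^KH+2H^2(b+\nu)$, and $e_K=\|Q_K-Q^*\|_\infty$. ∎
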